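# Nested Differences with Malicious Noise: How the Tolerable Noise Rate Depends on the Number of Shells

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much malicious noise an efficient algorithm can tolerate when it learns nested differences of $K$ axis-parallel rectangles in $\mathbf{R}^d$ and uses nested differences as hypotheses. Auer showed that a noise rate of order $\epsilon/d$ is tolerable for every $K$. We give an algorithm that tolerates the rate $\epsilon/d^{1-\kappa}$ with $\kappa=2^{-O(\sqrt K\log K)}$. It outputs $K$ shells, and its running time is a polynomial whose degree does not depend on $K$. Under the randomized exponential time hypothesis we prove that $\kappa$ cannot exceed $2^{-\Omega(\sqrt K)}$, even for monomials. Thus the bound $\epsilon/d$ can be improved by a power of $d$ exactly when the number of shells is bounded, and the best exponent is $\kappa=2^{-\tilde\Theta(\sqrt K)}$. The same two bounds hold for approximating minimum satisfying assignments of monotone circuits of depth $K$, where the best known algorithm had $\kappa=2^{-\Theta(K)}$.

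## 1 Introduction and preliminaries

Nested differences of intersection-closed classes were introduced into learning theory by Helmbold, Sloan, and Warmuth [12]. Auer [2] learned them efficiently at a malicious noise rate that is independent of the number $K$ of shells. For rectangles in $\mathbf{R}^d$ this rate is of order $\epsilon/d$, whereas unlimited computation tolerates $\epsilon/(1+\epsilon)$ [14]. We ask how much of the factor $d$ is necessary, and whether the number of shells is really irrelevant.

Write the tolerable rate as $\epsilon/d^{1-\kappa}$. For efficient algorithms that output nested differences, we show that the best $\kappa$ satisfies

$$2^{-O(\sqrt K\log K)}\;\le\;\kappa\;\le\;2^{-\Omega(\sqrt K)} .$$

The first inequality is proved by an algorithm (Section 2). The second assumes the randomized exponential time hypothesis (Section 3).

### 1.1 The learning model

In the malicious PAC model [18, 14] there is a target concept $C$ and a distribution $\mathcal D$. Each example is independently *noisy* with probability at most $\eta$, and is then chosen by an adversary. Otherwise it is $(x,C(x))$ with $x$ drawn from $\mathcal D$. An algorithm *$(\epsilon,\delta)$-learns* a class with noise rate $\eta$ if, for every target in the class, every $\mathcal D$ and every adversary, its hypothesis $H$ satisfies $\mathcal D\{x:H(x)\ne C(x)\}<\epsilon$ with probability at least $1-\delta$. Logarithms are to base 2 unless another base is shown.

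**Lemma 1.1 ([4])** *There is a constant $A_0$ with the following property. Let $\mathcal H$ have VC-dimension $V$, and draw $m'\ge \frac{A_0}{\epsilon}(V\log\frac2\epsilon+\log\frac2\delta)$ noise-free examples. With probability at least $1-\delta$, every $H\in\mathcal H$ that misclassifies at most $\epsilon m'/2$ of them has error less than $\epsilon$.*

### 1.2 Nested differences of rectangles

Let $\mathcal R_d$ be the class of closed axis-parallel rectangles in $\mathbf R^d$, including $\emptyset$. Their restrictions to $\{0,1\}^d$ are the monomials. The closure $\mathrm{CL}(S)$ of a finite set of examples is the smallest rectangle containing their points.

We put $\ell_j=+$ for odd $j$ and $\ell_j=-$ for even $j$. The nested difference $\langle C_1,\dots,C_K\rangle$ with *shells* $C_1\supseteq\dots\supseteq C_K$ gives the label $\ell_j$ to the points of $C_j\setminus C_{j+1}$, where $C_0=\mathbf R^d$ and $C_{K+1}=\emptyset$. Requiring nested shells is no restriction [2]. The class of these concepts is $\mathcal R_d^{(K)}$, and $\mathcal R_d^{(*)}$ is the union over all $K$. The VC-dimension of $\mathcal R_d^{(K)}$ is at most $2Kd$ [12].

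**Lemma 1.2 ([2])** *If the positive and the negative examples of a nonempty sample have the same closure, then no concept in $\mathcal R_d^{(*)}$ is consistent with the sample.*

### 1.3 Deleting examples

Let $S$ be a sample. Repeated examples count as different elements. For $Z\subseteq S$ put $H_0(Z)=\mathbf R^d$ and

$$S_j(Z)=\{e\in S\setminus Z:\ e\text{ has label }\ell_j\text{ and lies in }H_{j-1}(Z)\},\qquad H_j(Z)=\mathrm{CL}(S_j(Z)).$$

These are the shells computed by the Inclusion-Exclusion-Algorithm [12] on $S\setminus Z$. They are nested, and they can only shrink when $Z$ grows.

**Fact 1.3** *Some concept in $\mathcal R_d^{(K)}$ is consistent with $S\setminus Z$ if and only if $H_{K+1}(Z)=\emptyset$. In this case $\langle H_1(Z),\dots,H_K(Z)\rangle$ is such a concept.*

Proof. If $\langle C_1,\dots,C_K\rangle$ is consistent with $S\setminus Z$, then every example of $S\setminus Z$ in $C_{j-1}$ with label $\ell_j$ lies in $C_j$. By induction $H_j(Z)\subseteq C_j$, so $H_{K+1}(Z)=\emptyset$. Conversely, an example of $S\setminus Z$ in $H_j(Z)\setminus H_{j+1}(Z)$ cannot have label $\ell_{j+1}$. □

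A *direction* is a coordinate $a$ together with a sign $\sigma$, so there are $2d$ directions. A *cap* in this direction is a set $\{(x,l)\in S:\sigma x_a>\theta\}$. For each direction we order $S$ by decreasing $\sigma x_a$, breaking ties arbitrarily. Its caps are initial segments of this order, and they include $\emptyset$ and $S$.

We say that $Z$ *clears* a cap *at level $j$* if the cap is disjoint from $S_j(Z)$. The following is immediate from the definition of the closure.

**Fact 1.4** *An example lies outside $H_j(Z)$ if and only if it lies in a cap that $Z$ clears at level $j$.*

## 2 Learning beyond the noise rate $\epsilon/d$

At a noise rate slightly above $\epsilon/d$, a sample large enough for Lemma 1.1 contains only a small power of $d$ many noisy examples. We can afford to delete about $d$ examples. Algorithm Repair (Figure 1) looks for a set $Z$ of this size with $H_{K+1}(Z)=\emptyset$.

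The algorithm works through the levels $j=1,\dots,K+1$. It keeps a set $Z_j$ of examples that it has decided to delete, and a family $\mathcal G_j$ of optional further deletions. A member $g$ of $\mathcal G_j$ is called a *bundle*. It consists of a set $I(g)$ of directions, a cap $P_i(g)$ for each $i\in I(g)$, and a *price* $Z(g)\subseteq S$, such that $Z_{j-1}\cup Z(g)$ clears these caps at level $j$. We will ensure that a few cheap bundles clear everything that deleting the noisy examples would clear. The algorithm does not know which bundles these are.

Bundles for the next level can be formed in two ways.

- We can form one bundle for each example that might be noisy. Then the number of bundles needed returns to the number of noisy examples. The logarithm of the price grows by a factor $O(K)$.
- We can split these bundles recursively. Then the logarithm of the price grows only by a factor $1+O(1/K)$. The logarithm of the number of bundles needed grows by a factor $O(K^2)$.

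Using either method alone loses a factor exponential in $K$. We use the first at every $\sqrt K$-th level and the second in between.

**Parameters.** Let $J=K+1$, $D=\lceil\sqrt J\rceil$, $t=J^2$, $E=t^D$, and

$$f=21JE(J+3)^D,\qquad Q=(J+4)fE=(K+1)^{O(\sqrt K)} .$$

Put $t_j=0$ if $D$ divides $j$, and $t_j=t$ otherwise. For an integer $u\ge 2$ let $k_0=u$, $c_0=\tau_0=\Lambda_0=1$, and

$$F_j=u^{JE}c_j,\qquad \tau_j=F_{j-1}\tau_{j-1},\qquad c_j=u\,k_{j-1}\,\beta_j\,c_{j-1},$$
$$k_j=u\,(uk_{j-1})^{t_j},\qquad \Lambda_j=\tau_j\,(uk_{j-1}F_{j-1}\Lambda_{j-1})^{t_j}.$$

Here $\beta_j$ is the least power of $u$ with $\beta_j^{\,t_j+1}\ge u^4\tau_j$. The number $c_j$ will bound the size of a price, and $k_j$ the number of bundles needed. For an input sample of size $m$ let $\lambda=\lfloor\log m\rfloor+1$.

**Items.** At level $j$, an example is *open* if it has label $\ell_j$ and lies in $H_{j-1}(Z_{j-1})$. The *items* of level $j$ are sets of examples, each with a price:

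- for each $e\in S$, the set $\{e\}$ with price $\{e\}$;
- for each $g\in\mathcal G_{j-1}$, the set $\bigcup_{i\in I(g)}P_i(g)$ with price $Z(g)$.

Put $h=2k_{j-1}$, and let $\Gamma$ be a collection of items. An item is *$b$-useful* for direction $i$ if at least $2^b$ open examples are not covered by $\Gamma$, and the item contains at least $2^b/h$ of the first $2^b$ of these in the order of $i$.

---

**Algorithm Repair.** Input: a sample $S$ and integers $K$, $u$.

REPEAT the following round at most $u$ times.

- Set $Z_0:=\emptyset$, $\mathcal G_0:=\emptyset$, and $U_0(i):=\emptyset$ for all directions $i$.
- FOR $j=1,\dots,J$:
  1. IF no example is open, RETURN $Z:=Z_{j-1}$.
  2. For each direction $i$ let $e_i$ be its first open example. Set $T_j(i):=\{e_i\}\cup\bigcup\{T_{j-1}(i'):e_i\in U_{j-1}(i')\}$.
  3. For each $r\in S$ let $I_r:=\{i:r\in T_j(i)\}$. If $|I_r|>u^4\tau_j$, *mark* $r$. Otherwise, if $I_r\neq\emptyset$, call Split$(I_r)$. Let $\mathcal G_j$ consist of the bundles produced, one for each call or recursive call.
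  4. Let $U_j(i)$ be the largest cap $P_i(g)$ with $g\in\mathcal G_j$ and $i\in I(g)$, or $\emptyset$ if there is none. Call an example *heavy* if it lies in $U_j(i)$ for at least $F_j/2$ directions. Cover the heavy examples greedily by caps $U_j(i)$. Obtain $Z_j$ by adding to $Z_{j-1}$, for each chosen cap, the price of one bundle that provides it.
- IF some $g\in\mathcal G_J$ has a cap equal to $S$, RETURN $Z:=Z_{J-1}\cup Z(g)$.
- Remove the marked examples from $S$.

The hypothesis is $\langle H_1(Z),\dots,H_K(Z)\rangle$ for the current $S$, or $\emptyset$ if no round returns.

**Procedure Split$(I)$** at level $j$.

- Set $\Gamma:=\emptyset$.
- FOR $b=\lambda-1,\dots,0$:
  1. Give each $i\in I$ a counter equal to 0. Call $i$ *available* while its counter is less than $h$.
  2. WHILE some item is $b$-useful for at least $|I|/\beta_j$ available directions, increment the counters of these directions and add the item to $\Gamma$.
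  3. For each item $x$ let $I_{b,x}$ be the set of available directions for which $x$ is $b$-useful. If $I_{b,x}\neq\emptyset$, call Split$(I_{b,x})$, with its own $\Gamma$ and counters.
- Produce the bundle $g$ with $I(g)=I$ whose price is the union of the prices in $\Gamma$. For $i\in I$ let $P_i(g)$ be the largest cap in direction $i$ whose open examples are all covered by $\Gamma$.

Figure 1: Algorithm Repair finds a small set of examples whose deletion makes the sample consistent with $K$ shells.

---

**Theorem 2.1** *Let $K\ge1$ and $\kappa=1/(4Q)=(K+1)^{-O(\sqrt K)}$. For all $d\ge d_0(K)$ and all $\epsilon,\delta\in[2^{-d^\kappa},1)$, the class $\mathcal R_d^{(K)}$ can be $(\epsilon,\delta)$-learned with malicious noise rate $\epsilon/d^{1-\kappa}$. The hypothesis is in $\mathcal R_d^{(K)}$. The running time is $(Kd/\epsilon)^{O(1)}$, with an exponent that does not depend on $K$.*

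The theorem follows from a deterministic statement about samples.

**Theorem 2.2** *Let $u\ge\max\{K+1,4\lambda\}$ be an integer with $u^Q\le d$. Suppose that some concept in $\mathcal R_d^{(K)}$ misclassifies fewer than $u$ examples of $S$. Then the hypothesis of Repair misclassifies at most $d/u$ examples of $S$. The running time is $(Kdm)^{O(1)}$.*

**Remark 2.3** *The parameters are chosen to make the dependence on $K$ easy to verify. They give poor exponents for small $K$.*

### 2.1 Proofs of Theorems 2.1 and 2.2

We first bound the parameters. This is where the square root appears.

**Lemma 2.4** *For $j\le J$ the numbers $k_j,c_j,F_j,\tau_j,\Lambda_j$ are at most $u^{Q-2}$.*

Proof. Call level $j$ a *reset* if $t_j=0$. There are at most $J/D\le D$ resets, and at most $D-1$ consecutive levels are not resets.

Let $x_j=2+\log_uk_j$. It equals 3 for $j=0$ and at a reset. Otherwise $x_j=3+t(x_{j-1}-1)\le tx_{j-1}$. Hence $x_j\le3t^{D-1}\le E$.

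Let $f_j=\log_uF_j$. This sequence is increasing and starts at $JE$. Thus $x_{j-1}\le f_{j-1}/J$ and
$$4+\log_u\tau_j=4+\sum_{i<j}f_i\le(J+1)f_{j-1}.$$
By the definitions of $c_j$ and $\beta_j$,

$$f_j\le f_{j-1}+x_{j-1}+\frac{4+\log_u\tau_j}{t_j+1}\le f_{j-1}\Big(1+\frac1J+\frac{J+1}{t_j+1}\Big).$$

The last factor is at most $J+3$ at a reset and at most $1+3/J$ otherwise. Since $(1+3/J)^J<21$, we get $f_j\le f$ and $\log_u\tau_j\le Jf$.

Finally let $y_j=4f+\log_u\Lambda_j$. It is at most $(J+4)f$ for $j=0$ and at a reset. Otherwise
$$y_j\le(J+4)f+t(y_{j-1}-2f)\le ty_{j-1}.$$
Hence $y_j\le Q$. □

The next lemma holds for every sample, however noisy.

**Lemma 2.5** *In every round, the following hold at each completed level $j$.*

1. *Each open example lies in at most $F_{j-1}\Lambda_{j-1}$ items, and $|T_j(i)|\le\tau_j$ for all $i$.*
2. *Each $g\in\mathcal G_j$ has $|Z(g)|\le c_j$, and each direction belongs to $I(g)$ for at most $\Lambda_j$ bundles $g\in\mathcal G_j$.*
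3. *For $g\in\mathcal G_j$, the set $Z_{j-1}\cup Z(g)$ clears all caps of $g$ at level $j$.*
4. *No heavy example lies in $H_j(Z_j)$, and $|Z_j\setminus Z_{j-1}|\le5d\lambda u^{-JE}$.*

Proof. We use induction on $j$.

(1) For $j=1$ all items and all sets $T_1(i)$ are singletons. For $j>1$, part 4 for level $j-1$ shows that an open example lies in fewer than $F_{j-1}/2$ caps $U_{j-1}(i')$. It therefore lies in at most $1+F_{j-1}\Lambda_{j-1}/2$ items. For the same reason $|T_j(i)|\le1+F_{j-1}\tau_{j-1}/2$.

(2) For fixed $b$, the counters in Split$(I)$ sum to at most $h|I|$. Every iteration of the WHILE loop increases this sum by at least $|I|/\beta_j$. Thus $|\Gamma|\le\lambda h\beta_j$. Since $4\lambda\le u$,

$$2\lambda h\le uk_{j-1}, \tag{1}$$

and so $|Z(g)|\le c_j$.

A call made by Repair has $|I|\le\beta_j^{\,t_j+1}$. The WHILE condition gives $|I_{b,x}|<|I|/\beta_j$. Hence recursive calls go at most $t_j$ levels below the initial call.

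By part 1 and double counting, at most $hF_{j-1}\Lambda_{j-1}$ items are $b$-useful for a given direction at a given time. So a direction passes from one call to at most $\lambda hF_{j-1}\Lambda_{j-1}$ of its children. It occurs in at most $\tau_j$ initial calls. By (1), the total number of calls containing it is at most
$$\tau_j(1+\lambda hF_{j-1}\Lambda_{j-1})^{t_j}\le\Lambda_j.$$

(3) Put $Z=Z_{j-1}\cup Z(g)$, and let $e\in P_i(g)$ have label $\ell_j$. If $e$ is not open, it lies outside $H_{j-1}(Z_{j-1})\supseteq H_{j-1}(Z)$. If $e$ is open, an item of $\Gamma$ contains it. Either this item is $\{e\}$ and $e\in Z$, or it comes from a bundle $g'\in\mathcal G_{j-1}$. In the latter case the induction hypothesis and Fact 1.4 put $e$ outside $H_{j-1}(Z_{j-2}\cup Z(g'))\supseteq H_{j-1}(Z)$. In all cases $e\notin S_j(Z)$.

(4) Each greedy step covers at least a fraction $F_j/(4d)$ of the remaining heavy examples. Since $F_j\le d$, at most $\lceil4d\lambda/F_j\rceil\le5d\lambda/F_j$ steps are needed. Each adds at most $c_j$ examples. By part 3, $Z_j$ clears all chosen caps. □

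Now fix a concept as in Theorem 2.2. At the start of a round, let $Z^*$ be the set of remaining examples that it misclassifies. Then $|Z^*|<u$, and $H_J(Z^*)=\emptyset$ by Fact 1.3.

**Lemma 2.6** *Every round either returns or marks an example of $Z^*$.*

Proof. Suppose that no example of $Z^*$ is marked and that Step 1 never returns. Let $P_j^*(i)$ be the largest cap in direction $i$ that $Z^*$ clears at level $j$. Call $i$ *active* at level $j$ if $P_j^*(i)$ contains an open example. We prove two statements by induction on $j$.

- (A) If $i$ is active, then $T_j(i)\cap Z^*\ne\emptyset$.
- (B) There are at most $k_j$ *good* bundles in $\mathcal G_j$ such that, for each active $i$, some good $g$ has $i\in I(g)$ and $P_i(g)\supseteq P_j^*(i)$.

Consider an open example $e\in P_j^*(i)$ with $e\notin Z^*$. It has label $\ell_j$ and is not in $S_j(Z^*)$, so it lies outside $H_{j-1}(Z^*)$. Hence $j>1$, and by Fact 1.4 we have $e\in P^*_{j-1}(i')$ for some $i'$.

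This $i'$ is active at level $j-1$. Otherwise $Z_{j-2}$ would clear $P^*_{j-1}(i')$, because $S_{j-1}(Z_{j-2})$ consists of open examples of that level. Then $e$ would lie outside $H_{j-1}(Z_{j-2})\supseteq H_{j-1}(Z_{j-1})$ and could not be open. By (B) for level $j-1$, therefore,

$$e\in P_{i'}(g')\subseteq U_{j-1}(i')\quad\text{for an active }i'\text{ and a good }g'\in\mathcal G_{j-1}. \tag{2}$$

If $i$ is active, its first open example $e_i$ belongs to $P_j^*(i)$. Either $e_i\in Z^*$, or (2) gives $T_j(i)\supseteq T_{j-1}(i')$ for an active $i'$. This proves (A).

Call an item *good* if it comes from a good bundle or is a singleton $\{e\}$ with $e\in Z^*$. There are at most $k_{j-1}+u\le h$ good items. By (2) they cover the open examples of every $P_j^*(i)$.

Call an invocation of Split, and its bundle, *good* if it is Split$(I_r)$ with $r\in Z^*$, or if it is a child Split$(I_{b,x})$ of a good invocation with $x$ a good item. By (1) the number of good bundles is at most $u(1+\lambda h)^{t_j}\le k_j$.

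Let $i$ be active. By (A), and since no example of $Z^*$ is marked, some good invocation contains $i$. Take one of maximal depth. During this invocation let $\rho$ be the number of open examples in $P_j^*(i)$ not covered by $\Gamma$. We claim that $\rho<2^b$ after pass $b$ of the FOR loop.

Before that pass $\rho<2^{b+1}$, either by the preceding pass or because $m<2^\lambda$. Suppose that $\rho\ge2^b$ throughout the pass. Then the first $2^b$ uncovered open examples in direction $i$ always lie in $P_j^*(i)$. Each increment of the counter of $i$ therefore decreases $\rho$ by at least $2^b/h$. There are fewer than $h$ increments, so $i$ is still available when the WHILE loop ends.

At that time the good items cover the first $2^b$ uncovered open examples. One of them, say $x$, is $b$-useful for $i$. Thus $i\in I_{b,x}$, which contradicts the maximal depth and proves the claim.

After pass 0 we have $\rho=0$. This proves (B).

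At level $J$ every cap $P_J^*(i)$ equals $S$, and there is an open example. So all directions are active. By (B) some bundle has the cap $S$, and the round returns. □

**Proof of Theorem 2.2.** By Lemma 2.6 one of the $u$ rounds returns a set $Z$. If it returns in Step 1, then $H_j(Z)=\emptyset$ for some $j\le J$. Otherwise $H_J(Z)=\emptyset$ by Lemma 2.5(3). By Fact 1.3 the hypothesis errs only on $Z$ and on examples removed in earlier rounds.

At each level $\sum_r|I_r|\le2d\tau_j$, so at most $2d/u^4$ examples are marked. There are at most $u$ rounds with $J\le u$ levels each. Hence at most $2d/u^2$ examples are removed. Lemmas 2.4 and 2.5, together with $JE\ge32$, give

$$|Z|\le5Jd\lambda u^{-JE}+c_J\le2d/u^2 .$$

The total is at most $4d/u^2\le d/u$.

At each level there are at most $2d\Lambda_j\le2d^2$ calls of Split and at most $m+2d^2$ items. Each call adds at most $c_j\le d$ items to $\Gamma$. This gives the running time. □

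**Proof of Theorem 2.1.** Put $v=d^\kappa$ and $u=\lfloor v^4\rfloor$, so that $u^Q\le d$. Draw $m=\lceil AKdv/\epsilon\rceil$ examples, where $A$ is a large absolute constant, and run Repair. We have $\lambda\le v+O(\log(Kd))$. Thus $u\ge\max\{K+1,4\lambda\}$ for large $d$.

The expected number of noisy examples is at most $m\epsilon v/d\le2AKv^2$. For large $d$, the Chernoff bound shows that there are fewer than $v^3<u$ of them, except with probability $2^{-v^3}\le\delta/2$. Then Theorem 2.2 applies, and there are $m'\ge m/2$ noise-free examples. The hypothesis misclassifies at most $d\le\epsilon m'/2$ of them.

Given the positions of the noisy examples, the others are independent draws from $\mathcal D$. Lemma 1.1 with $V\le2Kd$ and confidence parameter $\delta/2$ completes the proof. □

### 2.2 Discussion and related results

For nested differences of rectangles, the earlier noise rates are that of Auer [2] and that of the general transformation of Kearns and Li [14]. For fixed $K$ both are $\epsilon/d$ up to logarithmic factors.

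More is known for a single monomial. Peleg's algorithm for Red-Blue Set Cover [17] loses a factor of about $\sqrt d$. Awasthi, Blum, and Sheffet [3] reduce this to $d^{1/3+\alpha}$ for any $\alpha>0$, using more general hypotheses. Diakonikolas, Kane, and Ren [7] obtain optimal agnostic error in time $2^{\tilde O(d^{1/3})}$.

The closest earlier algorithm is that of Chlamtáč, Makarychev, and Vakilian [6]. It approximates the smallest satisfying assignment of a monotone circuit with $N$ gates and depth $\Delta\ge4$ within $\tilde O(N^{1-\gamma})$, where $\gamma=\frac13 2^{3-\lceil\Delta/2\rceil}$. For monomials and constant $\epsilon$ it can be applied to a sample of size $O(Kd)$, and then gives $\kappa=2^{-O(K)}$. That is better than our exponent for small $K$. Theorem 2.1 replaces $K$ by $\sqrt K\log K$ and also covers real thresholds and small $\epsilon$.

Paying outright for objects of large degree, as in Steps 3 and 4, follows [17, 6]. The recursion in Split is inspired by the fingerprint argument of Kleitman and Winston [15]. The improved exponent comes from alternating this recursion with resets.

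## 3 A lower bound with the same square root

We now show that the exponent of Theorem 2.1 is optimal up to the factor $\log K$ in $\log(1/\kappa)$. We assume the randomized version of the exponential time hypothesis [13]: there is a $c_*>0$ such that no bounded-error randomized algorithm decides 3-SAT with $M$ variables in time $O(2^{c_*M})$.

The reduction has three steps. First we turn a formula into a monotone circuit that can be satisfied with few inputs only if the formula is satisfiable. Next we compose $L$ such circuits, chosen so that the exponent of the gap grows geometrically while the size stays close to the gap. Each of the $L$ circuits needs depth $O(L)$. Finally we turn each layer of gates into a shell. Thus $O(L^2)$ shells force $\kappa\le2^{-\Omega(L)}$.

**Theorem 3.1** *Assume the randomized exponential time hypothesis. There are constants $c>0$ and $K_0$ such that the following holds for $K\ge K_0$ and $\kappa=2^{-c\sqrt K}$. No algorithm with hypotheses in $\mathcal R_d^{(*)}$ and running time $O\big((d/\epsilon)^{2^{\sqrt K}}\big)$ can $(\epsilon,\frac13)$-learn nested differences of $K$ monomials with malicious noise rate $\epsilon/d^{1-\kappa}$ for all large $d$ and all $\epsilon\ge d^{-3}$.*

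**Remark 3.2** *The theorem covers every algorithm with these hypotheses whose running time is polynomial in $K$, $d$, and $1/\epsilon$, however many shells it outputs. If such an algorithm tolerates the rate $\epsilon/d^{\,a}$ with $a$ independent of $K$, then $a\ge1$. So the exponent in Auer's theorem is optimal in this sense.*

Our circuits consist of inputs and of AND and OR gates of unbounded fan-in. Inputs are counted as gates, and an empty OR is false. We identify an assignment with its set of true inputs.

**Corollary 3.3** *For fixed $\Delta\ge2$, the smallest satisfying assignment of a monotone circuit with $N$ gates and depth $\Delta$ can be approximated within $O(N^{1-\gamma})$, where $\gamma=\Delta^{-O(\sqrt\Delta)}$. The time is polynomial, with degree independent of $\Delta$. Under the randomized exponential time hypothesis and for large $\Delta$, the value $\gamma=2^{-c\sqrt\Delta}$ cannot be achieved in time $O(N^{2^{\sqrt\Delta}})$.*

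For this circuit problem, Dinur and Safra [8] proved NP-hardness within $2^{(\log N)^{1-o(1)}}$. Charikar, Naamad, and Wirth [5] obtained $N^{1/3-\alpha}$ from a planted dense subgraph conjecture. The paper [6] sketches an integrality gap with $\gamma=O(\log\Delta/\Delta)$. Parameterized versions are studied in [16, 10]. For learning, Feldman et al. [9] show that a constant noise rate makes even weak learning of monomials by halfspaces NP-hard.

Our proof borrows three ideas. Marx [16] used hashing to isolate candidates inside a monotone circuit. Lemma 3.4 is the list-recovery argument for the folded Reed–Solomon codes of Guruswami and Rudra [11]. Composition is a standard way to enlarge the gap, see [1]. What we need in addition is to control depth and size together.

### 3.1 Proofs of Theorem 3.1 and Corollary 3.3

Let $n\ge4$ and $q$ be powers of two, let $s\ge1$, and let $q$ be large in terms of $n$ and $s$. We identify $w\in\mathbf F_q^n$ with the polynomial $w(Y)$ of degree less than $n$ that has these coefficients. Fix a generator $\omega$ of $\mathbf F_q^*$. For $y\in\mathbf F_q$ put

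$$\sigma_y(w)=\big(w(y),w(\omega y),\dots,w(\omega^{s-1}y)\big)\in\mathbf F_q^s .$$

Given $X\subseteq\mathbf F_q^s$, call $w$ *listed* if $\sigma_y(w)\in X$ for all $y$.

**Lemma 3.4** *If $|X|<(q/(2sn))^s$, then at most $q^s$ vectors are listed.*

Proof. Put $r=\lfloor q/(sn)\rfloor$, so $|X|<r^s$. There is a nonzero polynomial $p$ in $s$ variables, of degree less than $r$ in each, that vanishes on $X$. For listed $w$, the polynomial $p(w(Y),\dots,w(\omega^{s-1}Y))$ has degree less than $q$ and vanishes on $\mathbf F_q$. Hence it is zero.

Choose $\xi$ in an extension field with $\xi^{q-1}=\omega$. Then $\xi^{q^i}=\omega^i\xi$. So $\xi$ has degree $q-1$ over $\mathbf F_q$, and $w\mapsto w(\xi)$ is injective. Also $w(\xi)^{q^i}=w(\omega^i\xi)$. For listed $w$ it follows that $w(\xi)$ is a root of $p(Y,Y^q,\dots,Y^{q^{s-1}})$. Since $r\le q$, this polynomial is nonzero and has degree less than $q^s$. □

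**Lemma 3.5** *From a 3-CNF $\psi$ with $n\log q$ variables one can construct, in time $q^{O(s)}$, a monotone circuit $B_s$ with $q^s$ inputs, at most $q^{24s}$ gates, and depth at most $10\log n$, such that:*

1. *if $\psi$ is satisfiable, some set of at most $2nq$ inputs satisfies $B_s$;*
2. *otherwise, every satisfying set has at least $(q/(2sn))^s$ inputs.*

Proof. View an assignment of $\psi$ as a vector in $\mathbf F_q^n$. For a set $T$ of three coordinates let $\pi_T$ be the projection onto $T$. Let $A_T$ be the set of its values that satisfy all clauses whose variables lie in these coordinates. Then $w$ satisfies $\psi$ if and only if $\pi_T(w)\in A_T$ for all $T$.

Let $\mathbf E$ be the extension of $\mathbf F_q$ of degree $2s+1$. We regard $\mathbf F_q^s$ and $\mathbf F_q^3$ as subspaces of $\mathbf E$. A *probe* is one of the $\mathbf F_q$-linear maps $\sigma_y$, $\pi_T$, or $\iota_z:w\mapsto w(z)$ with $z\in\mathbf E$. There are at most $2|\mathbf E|$ probes.

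Repeated halving of the $n$ coordinates gives fewer than $2n$ *blocks*. Let $V_I$ be the space of vectors supported on block $I$.

The inputs are $x_a$ for $a\in\mathbf F_q^s$. For every block $I$, probes $\varphi,\varphi'$, and values $\alpha,\alpha'\in\mathbf E$ there is a gate $G_I(\varphi,\alpha;\varphi',\alpha')$. If $|I|=1$, it is the OR of $\bigwedge_yx_{\sigma_y(w)}$ over all $w\in V_I$ with $\varphi(w)=\alpha$ and $\varphi'(w)=\alpha'$.

If $I$ has halves $I_0,I_1$, then for $z\in\mathbf E$ and $\mu=(\mu_0,\mu_1)\in\mathbf E^2$ we define

$$W_{I,z,\mu}(\varphi,\alpha)=\bigvee_{\alpha_0+\alpha_1=\alpha}G_{I_0}(\iota_z,\mu_0;\varphi,\alpha_0)\wedge G_{I_1}(\iota_z,\mu_1;\varphi,\alpha_1),$$

$$G_I(\varphi,\alpha;\varphi',\alpha')=\bigwedge_z\bigvee_\mu\Big[W_{I,z,\mu}(\varphi,\alpha)\wedge W_{I,z,\mu}(\varphi',\alpha')\wedge\bigwedge_y\bigvee_a\big(x_a\wedge W_{I,z,\mu}(\sigma_y,a)\big)\Big].$$

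With $I$ the block of all coordinates, the output is

$$\bigwedge_z\ \bigvee_{\nu\in\mathbf E}\ \bigwedge_T\ \bigvee_{\alpha\in A_T}G_I(\iota_z,\nu;\pi_T,\alpha).$$

There are $O(n|\mathbf E|^7)$ gates, which is at most $|\mathbf E|^8\le q^{24s}$ for large $q$. The depth is at most $7\log n+6\le10\log n$.

Suppose that $w$ satisfies $\psi$, and let $w_I\in V_I$ be its restriction to $I$. Make the inputs $\sigma_y(w_I)$ true for all $y$ and $I$. These are at most $2nq$ inputs. By induction on $|I|$, the gate $G_I(\varphi,\varphi(w_I);\varphi',\varphi'(w_I))$ is true for all probes: for each $z$ take $\mu=(w_{I_0}(z),w_{I_1}(z))$. Taking $\nu=w(z)$ shows that the output is true.

Now let $X$ be a set of fewer than $(q/(2sn))^s$ true inputs. By Lemma 3.4, two distinct listed vectors agree at $z$ for at most $nq^{2s}<|\mathbf E|$ values of $z$ in total. Fix a $z$ for which $\iota_z$ is injective on the listed vectors.

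We claim that $G_I(\varphi,\alpha;\varphi',\alpha')$ is true only if some listed $w\in V_I$ has $\varphi(w)=\alpha$ and $\varphi'(w)=\alpha'$. This is clear for $|I|=1$. For a larger block, choose $\mu$ so that the bracket for our $z$ is true. By induction, every true gate $W_{I,z,\mu}(\chi,\zeta)$ gives listed vectors $w_0\in V_{I_0}$ and $w_1\in V_{I_1}$ with
$$w_0(z)=\mu_0,\qquad w_1(z)=\mu_1,\qquad \chi(w_0+w_1)=\zeta.$$
By injectivity, these are the same two vectors for all such gates. Thus $w=w_0+w_1$ has the required probe values. The last part of the bracket shows that $w$ is listed, and the claim follows.

If the output is true, choose $\nu$ for our $z$. By the claim, the unique listed $w$ with $w(z)=\nu$ has $\pi_T(w)\in A_T$ for all $T$. So $\psi$ is satisfiable. □

For the composition, define
$$e_0=0,\qquad s_i=1+\lfloor e_i/23\rfloor,\qquad e_{i+1}=e_i+s_i.$$
Then $(24/23)^{L-1}\le e_L\le2^L$ for $L\ge1$.

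**Lemma 3.6** *Fix $L\ge2$ and $n$, put $e=e_L$, and let $q$ be sufficiently large. From $\psi$ one can construct, in time $q^{O(e)}$, a monotone circuit with at most $(L+1)q^{e+23}$ gates and depth at most $10L\log n$, such that:*

1. *if $\psi$ is satisfiable, some set of at most $q^{L+1}$ inputs satisfies the circuit;*
2. *otherwise, every satisfying set has at least $q^{e-1}$ inputs.*

Proof. Let $\Phi_0$ be a single input. Obtain $\Phi_{i+1}$ from $B_{s_i}$ by replacing its inputs with disjoint copies of $\Phi_i$. The numbers of gates satisfy
$$|\Phi_{i+1}|\le q^{s_i}|\Phi_i|+q^{24s_i}.$$
Since $24s_i\le e_{i+1}+23$, induction gives $|\Phi_i|\le(i+1)q^{e_i+23}$.

The depths add. Because the copies are disjoint, the minimum sizes of satisfying sets multiply. For $\Phi_L$ this minimum is at most $(2nq)^L$ in the first case, and at least $q^e\prod_{i<L}(2s_in)^{-s_i}$ in the second. For large $q$ the stated bounds follow. □

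**Lemma 3.7** *Let a monotone circuit have $N$ gates and depth $\Delta$, and let $d>(\Delta+3)N$. In polynomial time one can construct a sample of at most $2d^3$ examples over $\{0,1\}^d$ such that:*

1. *if $k$ inputs satisfy the circuit, some nested difference of at most $\Delta+4$ monomials misclassifies exactly $k$ examples;*
2. *from any $H\in\mathcal R_d^{(*)}$ that misclassifies $k<d$ examples, one can read off a satisfying set of at most $k$ inputs.*

Proof. By inserting gates of fan-in one, arrange the circuit in layers $1,\dots,R$, where $R\le\Delta+3$ is odd. The inputs form layer 1, and wires join consecutive layers. The output is computed by a gate $o_+$ in layer $R-1$ and by a gate $o_-$ in layer $R$.

Use one coordinate for each gate and one further coordinate $p$. All other coordinates are always 0. For a set $A$ of gates, let $[A,l]$ be the example with label $l$ that has ones in $A$, has $p=1$ exactly if $l=+$, and is 0 elsewhere. The sample consists of the following examples.

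- (a) $[\{g\},\ell_{j-1}]$ for every gate $g$ in layer $j$, for all $j$.
- (b) $[\{g\},+]$ for every input $g$.
- (c) $[\{g\}\cup A,\ell_j]$ for every gate $g$ in layer $j\ge2$. For an OR gate, $A$ is the set of its predecessors. For an AND gate, $A$ ranges over the singletons of its predecessors.
- (d) $[\emptyset,+]$ and $[\emptyset,-]$; the positive example whose only one is at $o_+$; and the negative example whose only ones are at $o_-$ and $p$.

Examples of type (b) occur once, and all others occur $d$ times.

For part 1, evaluate the circuit on the satisfying set. For $j\le R$ let $C_j$ be the monomial requiring that the coordinates of all true gates in layers $1,\dots,j$ are 0. Let $C_{R+1}$ also require $p=0$. If the first layer in which an example contains a true gate is $j$, then $\langle C_1,\dots,C_{R+1}\rangle$ labels it $\ell_{j-1}$. If it contains no true gate, it is labeled $+$ exactly if $p=1$.

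Types (a) and (d) are therefore classified correctly. In type (c), either $A$ contains a true gate and the label is $\ell_{j-2}=\ell_j$, or $g$ is false and $p$ decides correctly. The only errors are the $k$ examples of type (b) belonging to true inputs.

For part 2, note that $H$ errs only on type (b). Let $X$ be the set of inputs whose examples it misclassifies, and suppose that $X$ does not satisfy the circuit. For each gate that is false under $X$, take its example of type (a), and one of its examples of type (b) or (c) that contains only false gates. Take also the four examples of type (d).

The hypothesis $H$ is correct on all these examples. Within each of the two label classes, the coordinate $p$ and the coordinates of all false gates take both values, and all other coordinates are 0. So the two classes have the same closure. This contradicts Lemma 1.2. □

**Proof of Theorem 3.1.** Suppose that such a learner exists, and put $C=2^{\sqrt K}$. We choose constants $L$ and $n$ below, depending on $K$ but not on the formula. Given a 3-CNF with $M$ variables, pad $M$ to a multiple of $n$ and put $q=2^{M/n}$. Apply Lemma 3.6 and then Lemma 3.7 with $d=q^{e+24}$, which is admissible for large $M$.

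Let $m\le2d^3$ be the size of the resulting sample, and put $\epsilon=q^{e-1}/(3m)\ge d^{-3}$. Run the learner, within its time bound, on uniform draws from the sample. Accept if its hypothesis misclassifies fewer than $q^{e-1}$ examples of the sample. By Lemmas 3.6 and 3.7 we never accept an unsatisfiable formula.

If the formula is satisfiable, take the concept from Lemma 3.7 as the target. Let $\mathcal D$ be uniform on the examples that it classifies correctly, and let the adversary supply uniform draws from the others. This reproduces the uniform distribution on the sample at a noise rate

$$\eta\le\frac{q^{L+1}}m\le\epsilon\,q^{L+3-e}=\frac{\epsilon}{d^{1-\gamma}},\qquad\text{where }\gamma=\frac{L+27}{e+24}.$$

The learner's guarantee applies provided that

$$10L\log n+4\le K\qquad\text{and}\qquad\gamma\le\kappa. \tag{3}$$

Then, with probability at least $2/3$, it misclassifies at most $(\epsilon+\eta)m\le2\epsilon m<q^{e-1}$ examples, and we accept.

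For an absolute constant $A$, the whole procedure takes time
$$O(d^{AC})=O\big(2^{AC(e+24)M/n}\big).$$
Put $L=\lfloor c_1\sqrt K\rfloor$ with $0<c_1\le1$. Let $n\ge4$ be the least power of two with $AC(e+24)/n\le c_*$. Since $e\le2^L$, we have $\log n=O(\sqrt K)$, with a constant independent of $c_1$.

A sufficiently small $c_1$ gives the first condition in (3) for large $K$. Since $e\ge(24/23)^{L-1}$, a sufficiently small $c$ gives the second. We have decided 3-SAT in randomized time $O(2^{c_*M})$, a contradiction. □

**Proof of Corollary 3.3.** We may assume that $N$ is large in terms of $\Delta$. Apply Lemma 3.7 with $d=(\Delta+3)N+1$, and run Repair with $K=\Delta+4$ and $u=\lfloor d^{1/Q}\rfloor$. If the optimum is less than $u$, then Theorem 2.2 and Lemma 3.7 give a satisfying set of size at most $d/u$. Otherwise the set of all inputs is within a factor $N/u$ of the optimum. In both cases the ratio is $O(N^{1-1/Q})$.

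For the lower bound, use the circuit of Lemma 3.6 with the parameters of the preceding proof and $K=\Delta$. It has $N\le d$ gates and gap $q^{e-L-2}>N^{1-\kappa}$. An approximation within $O(N^{1-\kappa})$ would again decide 3-SAT in time $O(2^{c_*M})$. □

## 4 Conclusion

The number of shells does affect how much malicious noise can be tolerated efficiently with nested differences as hypotheses. For every fixed $K$ the rate $\epsilon/d$ can be exceeded by a factor $d^\kappa$. Under the randomized exponential time hypothesis the best exponent is $2^{-\tilde\Theta(\sqrt K)}$.

A factor $\log K$ remains between our two bounds on $\log(1/\kappa)$. The lower bound also depends on the form of the hypotheses. We have not determined whether a learner with arbitrary hypotheses can achieve a positive $\kappa$ that is independent of $K$.
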